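\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\hogwild}{\textsc{Hogwild!}}

\title{Ensuring Accurate Marginals after a Constant Number\\ of Passes of Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs sampling is often run for a fixed number of passes and then used to estimate marginals. De Sa, Olukotun and R\'e justified this practice under Dobrushin's condition. Mixing time bounds now reach much further, but they call for a number of passes that grows with the number $n$ of variables. We prove that $O(\log(1/\epsilon))$ passes make every marginal $\epsilon$-accurate, from any start, for bounded-degree models with coupling independence and a safe value. This includes the hard-core model on all bounded-degree graphs up to the uniqueness threshold, beyond which sampling is NP-hard. The sampler makes ordinary Gibbs updates in a fixed nested order, and it tolerates asynchronous delays of order $n$. The order matters: in the same class we construct models on which the random scan and every systematic scan need $\Omega(\log n)$ passes to estimate a single marginal.
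\end{abstract}

\section{Introduction}

Gibbs sampling (Algorithm~\ref{alg:gibbs}) resamples the variables of a graphical model one at a time. The order in which it visits them is called the \emph{scan}. The two standard choices are the \emph{random scan}, which picks each variable uniformly, and a \emph{systematic scan}, which repeats one permutation. We call $n$ updates a \emph{pass}.

\begin{algorithm}[h]
\caption{Gibbs sampling with scan $i_1,i_2,\ldots$}\label{alg:gibbs}
\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE Replace $x_{i_t}$ by a draw from its conditional distribution under $\pi$ given the other variables.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Users typically want marginals, and they stop after a number of passes that does not grow with the model. De Sa, Olukotun and R\'e~\cite{DOR} captured this with the \emph{sparse estimation time}, the number of updates after which every event on $\omega$ variables has the right probability to within $\epsilon$. They bounded it by $O(n\log(\omega/\epsilon))$ under Dobrushin's condition. Their general guarantee for asynchronous (\hogwild) sampling takes a linear sparse estimation time as its hypothesis. This leaves a basic question: for which models can a constant number of passes be enough?

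The hard-core model on graphs of maximum degree $\Delta$ shows the size of the gap. Dobrushin's condition requires fugacity $\lambda<1/(\Delta-1)$, whereas sampling is tractable up to the uniqueness threshold $\lambda_c(\Delta)$. For $\Delta=3$ these values are $1/2$ and $4$. Gibbs sampling mixes in $O(n\log n)$ steps throughout the larger range~\cite{CLV}. But the usual ways of turning such a bound into a local one need either monotonicity or slowly growing neighborhoods. On a general graph, exponentially many variables can affect a given one within $t$ passes.

We show that this obstacle is real, and that a change of scan removes it. Our contributions are the following.
\begin{itemize}
\item We give a \emph{nested scan} with sparse estimation time $O(n\log(\omega/\epsilon))$ for every bounded-degree model with coupling independence and a safe value (Theorem~\ref{thm:main}). The error bound is multiplicative and holds after conditioning on arbitrary evidence. For the hard-core model this covers all $\lambda<\lambda_c(\Delta)$, with no assumption on girth or growth.
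\item We construct models in this class on which both standard scans have sparse estimation time $\Omega(n\log n)$ (Theorem~\ref{thm:lower}). Under every conditioning, variables at distance three or more in these models are exactly independent.
\item We show that the nested scan can be run without locks or barriers. It has no bias when delays are at most $n$, and we bound its bias when delays are unbounded (Theorem~\ref{thm:hog}).
\end{itemize}
Our constants are independent of $n$, but they are very large. The results describe what Gibbs updates can achieve in linear time, and are not a tuning recipe.

\section{Related Work}

Daskalakis, Dikkala and Jayanti~\cite{DDJ} extended the asynchronous guarantees of~\cite{DOR} to functions of all the variables, still under Dobrushin's condition. For sequential sampling, spectral independence~\cite{ALO} gives $O(n\log n)$ mixing up to the uniqueness threshold, for both the random scan~\cite{CLV} and systematic scans~\cite{BR}. The underlying entropy estimates control the \emph{average} marginal after a constant number of passes. Theorem~\ref{thm:lower} shows that they cannot control every marginal. The effect of the scan on global mixing was studied by He et al.~\cite{HDMR}.

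To our knowledge, earlier proofs of local convergence at a size-independent rate, from every start, need a Dobrushin-type condition, subexponential growth~\cite{SZ,DSVW}, or monotonicity~\cite{MO,MS}. Efthymiou et al.~\cite{EHSVY} prove related local uniformity estimates for the hard-core model when the degree is large and short cycles are absent. Marginals can also be obtained by algorithms other than running a Gibbs sampler, such as correlation decay~\cite{Weitz} and exact local sampling~\cite{LWY,ELS}.

Coupling independence was named by Chen and Zhang~\cite{CZ}. It implies deterministic counting algorithms~\cite{CFGZZ} and zero-freeness~\cite{SS}. The closest construction to ours is that of Chen and Feng~\cite{CF}, who partition the variables and simulate block updates recursively. They run each block to global accuracy, which costs powers of $\log n$. We run each block for a bounded number of passes, so it is never globally close to equilibrium. Controlling the resulting errors is the main part of our proof.

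We borrow several ideas. Lemma~\ref{lem:tail} adapts Theorem 12 of~\cite{CFGZZ}. The Lipschitz constant of a log-density is a familiar quantity in work on discrete curvature~\cite{CMS}. Stabilizing an iteration by separating time scales goes back to Fisher and Fuller~\cite{FF}. Updating a color class in parallel is the principle of the chromatic sampler~\cite{GLGG}. The mechanism in our lower bound comes from noisy reversible computation and algorithmic cooling~\cite{ABIN,SV}.

\section{Modeling the Target Distribution}
\label{sec:model}

Let $V$ be a set of $n$ variables with values in $\{0,\ldots,q-1\}$. Let $\pi$ be proportional to a product of nonnegative factors, and let $\Omega$ be its support. Two variables are adjacent if they share a factor, and this graph has maximum degree at most $\Delta$. We take $q,\Delta\ge2$.

We assume that $0$ is a \emph{safe value}: every factor is positive at the all-zero assignment, and a positive factor stays positive when one of its arguments is changed to $0$. This holds for all strictly positive models, and for independent sets and matchings. We also assume that every nonzero conditional probability of one variable given all the others is at least $\beta$.

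A \emph{pinning} is an assignment $\sigma$ to some of the variables that has positive probability. The other variables are \emph{free}, and $\pi^\sigma$ is the conditional distribution.

\begin{definition}[Coupling Independence]
The model is \emph{$\eta$-coupling independent} if, for any two pinnings $\sigma,\sigma'$ of the same set that differ at one variable, $\pi^\sigma$ and $\pi^{\sigma'}$ can be coupled so that the expected number of free variables on which they differ is at most $\eta$.
\end{definition}

Dobrushin's condition asks a measure of influence to be less than one. Here we only ask for $\eta$ to be bounded, and we may take $\eta\ge1$. We call a model \emph{admissible} with parameters $(q,\Delta,\beta,\eta)$ if it satisfies all of these assumptions. A \emph{constant} is a number that depends only on these four parameters.

\section{The First Challenge: Scan Order}

We measure accuracy as in~\cite{DOR}.

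\begin{definition}[Sparse Estimation Time]
The distance $\|\mu-\pi\|_{\mathrm{SV}(\omega)}$ is the largest value of $|\mu(A)-\pi(A)|$ over events $A$ that depend on at most $\omega$ variables. The time $t_{\mathrm{SE}(\omega)}(\epsilon)$ is the least number of updates after which this distance is at most $\epsilon$ for every initial distribution on $\Omega$.
\end{definition}

\subsection{Scan Order Example}

One might expect a strong enough decay of correlations to give $t_{\mathrm{SE}(1)}=O(n)$ for the standard scans. It does not.

\begin{theorem}\label{thm:lower}
There are $c>0$ and strictly positive admissible models, with fixed parameters and $n\to\infty$, such that:
\begin{enumerate}
\item under every pinning, any two sets of variables at distance at least $3$ are independent;
\item for the random scan and for every systematic scan, $t_{\mathrm{SE}(1)}(1/2)\ge c\,n\log n$.
\end{enumerate}
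\end{theorem}

The model has one bit at each node of a tree. Under $\pi$ the bits are independent and strongly prefer the value $1$. Auxiliary variables restrict how the bits can move, without changing their distribution. In effect, the only available move sets a node to $0$ while turning two of its children from $0$ to $1$.

Now start from all zeros. A node that receives a $1$ soon passes it down. Each node has many children, so each child is hit rarely and has time to clean itself in the same way. The supply of zeros runs out from the leaves upward, and the root stays wrong for a time proportional to the height.

\subsection{Bounding the Sparse Estimation Time}

Fix a large constant $R$. Greedily partition $V$ into classes $S_1,\ldots,S_K$, with $K=\Delta^{R+1}$, so that variables in the same class are at distance more than $R$. The \emph{round} $U_k$ updates each variable of $S_k$ once. These updates do not interact, so their order is irrelevant. Let $W_0$ be the empty sequence, and define
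\begin{equation}\label{eq:scan}
H_k=U_1\cdots U_k\,U_k\cdots U_1,\qquad
W_k=H_k\,\big(W_{k-1}^{m_k}\,U_k\big)^{\ell_k}\,W_{k-1}^{m_k}\,H_k ,
\end{equation}
where $m_k$ and $\ell_k$ are constants. The \emph{nested scan} repeats the \emph{period} $W_K$. A period has a constant number of rounds, and so $O(n)$ updates. The scan depends only on the graph and the four parameters.

\begin{theorem}\label{thm:main}
There are constants $R,m_k,\ell_k,C$ such that the following holds for every admissible model. Let $\mu_s$ be the distribution after $s\ge1$ periods of the nested scan, from any initial distribution on $\Omega$. Then for every event $A$ on at most $\omega$ variables and every pinning $\sigma$,
\[
e^{-C\omega2^{-s}}\,\pi(A\mid\sigma)\;\le\;\mu_s(A\mid\sigma)\;\le\;e^{C\omega2^{-s}}\,\pi(A\mid\sigma).
\]
In particular, $\|\mu_s-\pi\|_{\mathrm{SV}(\omega)}\le C\omega2^{-s}$, and for $\epsilon\le1/2$,
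\[
t_{\mathrm{SE}(\omega)}(\epsilon)=O\big(n\log(\omega/\epsilon)\big).
\]
\end{theorem}

Theorem~\ref{thm:main} follows from a contraction inequality. For $u:\Omega\to\mathbb R$, let $\delta_iu$ be the largest value of $|u(x)-u(x')|$ over $x,x'\in\Omega$ that agree outside $i$. For $F\subseteq V$, put $|u|_F=\max_{i\in F}\delta_iu$, with $|u|_\emptyset=0$. If $u=\log(\mu/\pi)$, then $|u|_V$ is the worst error in any conditional log-odds of $\mu$. For a Markov kernel $P$ we write
\[
\widehat Pu=\log(Pe^u).
\]
For a sequence of rounds $W$, let $W^F$ be the kernel that runs $W$ but skips the variables outside $F$.

\begin{theorem}\label{thm:contract}
With the constants of Theorem~\ref{thm:main}, the period $W=W_K$ satisfies
\begin{equation}\label{eq:contract}
\big|\widehat{W^F}u\big|_F\le\tfrac12\min\{1,|u|_F\}\qquad\text{for all }u:\Omega\to\mathbb R
\end{equation}
and for every $F\subseteq V$. Conversely, if a model with a safe value satisfies \eqref{eq:contract} for every $F$, for some sequence of $D$ rounds, then it is $2\cdot3^D$-coupling independent.
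\end{theorem}

So, among the models of Section~\ref{sec:model}, coupling independence is exactly the condition under which a bounded number of rounds halves the worst conditional error.

\subsection{A Positive Example: Hard-Core Model}

The hard-core model gives each independent set $I$ of a graph the weight $\lambda^{|I|}$. Being unoccupied is a safe value, and $\beta=\min\{1,\lambda\}/(1+\lambda)$. For $\Delta\ge3$ and
\[
\lambda<\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta},
\]
the model on every graph of maximum degree $\Delta$ is $\eta$-coupling independent, with $\eta$ depending only on $\Delta$ and $\lambda$ (\cite{CF}; see also \cite[Section 1.1]{CFGZZ}).

\begin{corollary}
Fix $\Delta\ge3$ and $0<\lambda<\lambda_c(\Delta)$. On every graph of maximum degree $\Delta$, the nested scan for the hard-core model has $t_{\mathrm{SE}(\omega)}(\epsilon)=O(n\log(\omega/\epsilon))$.
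\end{corollary}

The threshold cannot be raised for any efficiently computable scan unless $\mathrm{NP}=\mathrm{RP}$. Indeed, taking $\omega=n$ gives a polynomial-time sampler, and sampling is hard for $\lambda>\lambda_c(\Delta)$~\cite{SlySun,GSV}. Theorem~\ref{thm:main} applies in the same way to antiferromagnetic two-spin models in the interior of their uniqueness region~\cite{CF}, and to matchings at every fixed activity~\cite{CG}.

\subsection{Proof Outline}

We prove \eqref{eq:contract} by adding one class at a time. At stage $k$, call $S_k$ \emph{slow} and the earlier classes \emph{fast}.

First suppose that the fast variables were resampled exactly between slow rounds. Slow variables are far apart, so coupling independence makes their total interaction small in each state. Which of them interact may change with the state, so we cannot sum worst-case influences as in Dobrushin's argument. A maximum principle avoids that sum and shows that the slow error shrinks.

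In reality the fast variables run for a bounded time. Fix a slow variable $j$. By induction, the fast variables in a large ball around $j$ have almost the correct distribution given everything outside the ball. We may therefore insert an exact resampling of that ball at a small cost. The errors outside the ball contract on their way to $j$, again by induction. Both costs are a small multiple of the current error, with no dependence on $n$, so the contraction survives.

\section{The Second Challenge: Asynchronicity}

We use the delay model of~\cite{DOR}. Writes are serialized, and the update at step $t$ sees the value that variable $i$ had at step $t-\tilde\tau_{i,t}$. Each update uses fresh randomness. The delays may depend on the past and on each other. Stale reads can lead outside $\Omega$, so we specify that an update samples in proportion to the product of the factors containing its variable, and writes $0$ if this product vanishes for every value.

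Fix an integer $r\ge1$. We run each round $U_k$ as $(r+1)n$ consecutive steps that cycle through $S_k$, omitting empty classes. The repetition takes the place of a barrier.

\begin{theorem}\label{thm:hog}
Let $p=\sup_{i,t}\Pb(\tilde\tau_{i,t}>rn)$, and let $\tilde\mu_s$ be the distribution after $s$ periods of the asynchronous nested scan on an admissible model. If $p=0$, then $\tilde\mu_s=\mu_s$. In general, there are constants $C',\gamma>0$ such that
\[
\|\tilde\mu_s-\pi\|_{\mathrm{SV}(\omega)}\le C'\omega\,(2^{-s}+p^\gamma)\qquad\text{for all }s.
\]
\end{theorem}

Thus delays of up to $n$ steps cost only a constant factor in the number of updates. If the expected delay is at most $\tau$, then $r=1$ gives bias $O(\omega(\tau/n)^\gamma)$. Under the tail condition $\E\exp(\tilde\tau_{i,t}/n)\le1+\tau^*/n$ of~\cite{DOR}, we have $p\le\tau^*/(n(e^r-1))$. For $\tau^*\le n$, any accuracy $\epsilon$ is then reached in $O(n\log^2(\omega/\epsilon))$ steps.

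\section{Conclusion}

A constant number of passes of Gibbs updates can estimate every marginal, up to the threshold at which sampling becomes hard. The standard scans do not achieve this for every model with decaying correlations, but a nested scan does, even when it runs asynchronously.

Several questions remain. Our constants grow like a tower of exponentials in the number of classes. The safe value excludes proper colorings. We do not know whether fixed nonuniform selection probabilities can replace the nested scan, or whether the random scan already suffices for the hard-core model itself.

\appendix
\section{Proofs}

We first state the lemmas, then derive the theorems from them, and finally prove the lemmas.

An \emph{$F$-fiber} is a maximal set of states in $\Omega$ that agree outside $F$. By passing through zeros, any two states of a fiber can be joined within it by at most $2|F|$ single-variable changes. Let $\Pi_F$ be the kernel that resamples $F$ from $\pi$ given the other variables, so that $U_k^F=\Pi_{S_k\cap F}$. These kernels are self-adjoint with respect to $\pi$. Each $W_k$ is a palindrome, so $W_k^F$ is self-adjoint too, and it maps a distribution with density $h$ to the one with density $W_k^Fh$.

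We write $\osc f=\max f-\min f$. We will use the elementary facts
\[
\widehat{PQ}=\widehat P\widehat Q,\qquad
\|\widehat Pu-\widehat Pu'\|_\infty\le\|u-u'\|_\infty,\qquad
|\mathrm{Cov}(f,g)|\le\tfrac14\osc f\cdot\osc g .
\]

\subsection{Statements of Lemmas}

The first three lemmas do not use coupling independence.

\begin{lemma}\label{lem:round}
Let the variables of $S$ be at pairwise distance at least $3$. If $i\in S$, then $\delta_i\widehat\Pi_Su=0$. If $i$ has a neighbor $v\in S$, then $\delta_i\widehat\Pi_Su\le\delta_iu+2\delta_vu$. Otherwise $\delta_i\widehat\Pi_Su\le\delta_iu$. In particular, a round restricted to $F$ multiplies $|u|_F$ by at most $3$.
\end{lemma}

\begin{lemma}\label{lem:passes}
There is a constant $C_0\ge1$ such that $|\widehat{H_k^F}u|_F\le C_0$ for all $k$, all $F\subseteq S_1\cup\dots\cup S_k$ and all $u$.
\end{lemma}

\begin{lemma}\label{lem:conseq}
Suppose that $W$ has at most $D\ge1$ rounds and satisfies \eqref{eq:contract} for a set $F$. Put $B=(W^F)^m$ with $m\ge1$, and $A_D=2\cdot3^D$. Let $j\notin F$.
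\begin{enumerate}
\item[(i)] $|\widehat Bu|_F\le2^{-m}\min\{1,|u|_F\}$. Moreover, if $h\ge0$ is not identically zero on an $F$-fiber, then on that fiber $Bh>0$ and $|\log Bh|_F\le2^{-m}$.
\item[(ii)] If $\delta_iu=0$ for all $i\in F$ within distance $L\ge0$ of $j$, then $\delta_j\widehat Bu\le\delta_ju+A_D2^{-\lfloor L/D\rfloor}|u|_F$.
\item[(iii)] $\delta_j\widehat\Pi_Fu\le\delta_ju+A_D|u|_F$.
\end{enumerate}
\end{lemma}

The next two lemmas control the effect of distant variables.

\begin{lemma}\label{lem:tail}
Let $\sigma,\sigma'$ be pinnings of the same set that differ only at $j$. For each $r\ge0$, there is a coupling of $\pi^\sigma$ and $\pi^{\sigma'}$ in which the expected number of disagreements at distance more than $r$ from $j$ is at most $\theta(r)=\eta\,2^{-\lfloor r/\lceil4\eta\rceil\rfloor}$.
\end{lemma}

For a function $f$ on a finite product space, let $\osc_vf(y)$ be its oscillation when coordinate $v$ of $y$ varies, and put $\mathsf s(f)=\max_y\sum_v\osc_vf(y)$. Note that the maximum is outside the sum.

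\begin{lemma}\label{lem:tilt}
We always have $\osc f\le\mathsf s(f)$. Let $\nu$ be a strictly positive distribution on a finite product space, with single-coordinate conditionals $\nu_v(\cdot\mid y)$. Suppose that
\[
\sum_{v\ne w}\|\nu_v(\cdot\mid y)-\nu_v(\cdot\mid y')\|_1\le\tfrac16
\]
whenever $y,y'$ differ only at $w$. If $\mu\propto e^\psi\nu$ and $\delta_v\psi\le M$ for all $v$, then $|\mu(f)-\nu(f)|\le\mathsf s(f)\min\{1,M\}$.
\end{lemma}

The last two lemmas treat one slow round, first with exact resampling of the fast variables and then with the real scan. Lemma~\ref{lem:ideal} fixes $R$.

\begin{lemma}\label{lem:ideal}
There are constants $R\ge6$ and $c\in(0,1/4]$ with the following property. Let the variables of $S$ be at pairwise distance more than $R$, and let $\Lambda$ be disjoint from $S$. If $|u|_\Lambda=0$ and $|u|_S\le b$, then
\[
|\widehat\Pi_\Lambda\widehat\Pi_Su|_S\le b-c\min\{1,b\}.
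\]
\end{lemma}

\begin{lemma}\label{lem:real}
Suppose that $W_{k-1}$ has at most $D\ge1$ rounds and satisfies \eqref{eq:contract} for every subset of $S_1\cup\dots\cup S_{k-1}$. For each $\zeta>0$ there is $m\ge6$, depending only on $\zeta,D,\Delta$, with the following property. Let $F$ be such a subset, let $S\subseteq S_k$, and let $B=(W_{k-1}^F)^m$. If $|u|_S\le N$ and $|u|_F\le2^{-m/2}N$, then
\[
|\widehat B\widehat\Pi_Su|_F\le3\cdot2^{-m}N,\qquad
|\widehat B\widehat\Pi_Su|_S\le N-c\min\{1,N\}+\zeta N .
\]
\end{lemma}

\subsection{Proofs of Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
We show by induction that $W_k$ satisfies \eqref{eq:contract} for every $G\subseteq S_1\cup\dots\cup S_k$. For $k=0$ there is nothing to prove. For the inductive step, let $D\ge1$ bound the number of rounds in $W_{k-1}$, and set
\[
N_0=(1+A_D)C_0,\qquad\zeta=c/(2N_0).
\]
Take $m=m_k$ from Lemma~\ref{lem:real}. Write $S=G\cap S_k$, $F=G\setminus S$ and $B=(W_{k-1}^F)^m$, and define
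\[
N(u)=\max\{|u|_S,\;2^{m/2}|u|_F\}.
\]
We apply the factors of $W_k^G=H_k^G(B\Pi_S)^{\ell_k}BH_k^G$ from right to left.

By Lemmas~\ref{lem:round} and~\ref{lem:passes}, $u_1=\widehat{H_k^G}u$ satisfies $|u_1|_G\le\min\{C_0,9^k|u|_G\}$. By Lemma~\ref{lem:conseq}(i), and (ii) with $L=0$, the function $u_2=\widehat Bu_1$ satisfies $N(u_2)\le(1+A_D)|u_1|_G$. Hence
\[
N(u_2)\le N_0\qquad\text{and}\qquad N(u_2)\le9^kN_0\min\{1,|u|_G\}.
\]
For $N\le N_0$ we have $c\min\{1,N\}\ge2\zeta N$. Also $3\cdot2^{-m/2}\le1-\zeta$. So by Lemma~\ref{lem:real}, each application of $\widehat B\widehat\Pi_S$ multiplies $N(\cdot)$ by at most $1-\zeta$. The last factor $H_k^G$ multiplies $|\cdot|_G$ by at most $9^k$. Therefore
\[
\big|\widehat{W_k^G}u\big|_G\le81^kN_0(1-\zeta)^{\ell_k}\min\{1,|u|_G\}.
\]
We choose $\ell_k$ so that the coefficient is at most $1/2$. Neither $m_k$ nor $\ell_k$ depends on $G$ or on the model, except through its parameters. This completes the induction.

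For the converse, let $\sigma,\sigma'$ be pinnings that differ only at $j$, with free set $F$. Their extensions by zeros are states of $\Omega$ that differ only at $j$. Let $f$ be a function of $x_F$ that is $1$-Lipschitz in Hamming distance. Apply Lemma~\ref{lem:conseq}(iii) to $tf$, divide by $t$, and let $t\downarrow0$. This gives $|\pi^\sigma(f)-\pi^{\sigma'}(f)|\le A_D$. Kantorovich duality supplies the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D$ be the number of rounds in $W_K$. The density $h_s=\mu_s/\pi$ equals $W_K^sh_0$. By Lemma~\ref{lem:conseq}(i), it is positive and $|\log h_s|_V\le2^{-s}$.

Let $J$ be the set pinned by $\sigma$, and let $I$ be the other variables on which $A$ depends. The marginal of $\mu_s$ on $I\cup J$ has density $\Pi_Fh_s$, where $F=V\setminus(I\cup J)$. By Lemma~\ref{lem:conseq}(iii),
\[
|\log\Pi_Fh_s|_I\le(1+A_D)2^{-s}.
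\]
With $x_J=\sigma$ fixed and $x_F=0$, this function therefore has oscillation at most $C\omega2^{-s}$ in $x_I$, where $C=2(1+A_D)$. Up to an additive constant, it is the logarithm of the ratio of the two conditional distributions of $x_I$. That ratio has mean one, so it lies between $e^{-C\omega2^{-s}}$ and $e^{C\omega2^{-s}}$.

For the empty pinning, apply the lower bound to $A$ and its complement, and use $1-e^{-z}\le z$. This gives the bound on the sparse variation distance. A period has at most $Dn$ updates, so $t_{\mathrm{SE}(\omega)}(\epsilon)\le Dn\lceil\log_2(C\omega/\epsilon)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hog}]
Realize each update as a function of the values read and an independent uniform random variable. During a round $U_k$, the neighbors of $S_k$ do not change. The value of $v\in S_k$ after the round is set by its last update, which occurs in the final $n$ steps. If the reads of that update have delay at most $rn$, they all return the current values. Call such an update \emph{exact}. If $p=0$, every last update is exact, and so $\tilde\mu_s=\mu_s$.

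In general, fix $s'\le s$. Start a sequential nested scan from the asynchronous state after $s-s'$ periods, and run it for $s'$ periods, using the uniform variables of the last updates.

This run lies in $\Omega$ after its first period. Indeed, an update whose product of factors does not vanish makes all of those factors positive. No sequential update destroys positivity. A factor none of whose variables receives such an update ends at the all-zero assignment. So by Theorem~\ref{thm:main}, the run ends within $2C\omega2^{-s'}$ of $\pi$ in sparse variation distance. For $s'\le1$ this bound is trivial.

The two runs end with the same values on a given set of $\omega$ variables if all last updates within distance $Ds'$ of that set, during these $Ds'$ rounds, are exact. Those updates make at most $\omega C_2^{s'}$ reads, for a constant $C_2\ge1$. A union bound gives
\[
\|\tilde\mu_s-\pi\|_{\mathrm{SV}(\omega)}\le\omega\big(2C\,2^{-s'}+C_2^{s'}p\big).
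\]
Take $s'=\min\{s,\lfloor\log(1/p)/\log(2C_2)\rfloor\}$ and $\gamma=\log2/\log(2C_2)$. Then $C_2^{s'}p\le2^{-s'}\le2^{-s}+2p^\gamma$, which proves the theorem.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We will choose large numbers $T,d,Q,M,\Gamma$ and then small numbers $\kappa,\chi$, in that order. None of them depends on $n$.

\medskip\noindent\emph{The model.}
Take a complete tree in which each internal node has $2d$ children, grouped into $d$ pairs. A \emph{gadget under $v$} consists of $v$ and one of its pairs. Each node $v$ has a \emph{bit} $x_v$, and each gadget $g$ has a \emph{switch} $x_g$. These \emph{primary} variables are binary and independent, with
\[
\Pb(x_v=1)=\frac{Q}{1+Q},\qquad\Pb(x_g=1)=\frac1{dM}.
\]
A bit is \emph{enabled} if it belongs to a gadget whose switch is $1$, and either it is the parent and both children are $0$, or it is a child and the parent is $0$.

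Each primary variable $x_i$ has a \emph{lock} $y_i$. Given $x$, the locks are independent, and $y_i$ is the partial assignment obtained by the following procedure. Each read returns the wrong value independently with probability $\chi$. With probability $1-\kappa$, the procedure reads only $x_i$. Otherwise it \emph{probes}:
\begin{itemize}
\item For a switch, the probe \emph{succeeds} with probability $M/\Gamma$ and reads nothing. If it does not succeed, it reads $x_i$.
\item For a bit, the probe reads the switches of the gadgets containing that bit. For each switch read as $1$, it reads the bits in the corresponding enabling condition. If the values read do not enable $x_i$, it also reads $x_i$.
\end{itemize}
We say that a lock \emph{reports} the variables that it has read. Let $\pi$ be the joint distribution of $(x,y)$. It is strictly positive, and $q,\Delta,\beta$ do not depend on the height of the tree.

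For each fixed value of $y_i$, the probability $\Pb(y_i\mid x)$ is a product of functions of single primary variables. So under any pinning the primary variables are independent. Given them, the free locks are independent, and each depends only on its neighbors. This proves part 1. Changing one pinned variable affects the distribution of at most $\Delta$ primary variables, so $\eta\le(\Delta+1)^2$.

\medskip\noindent\emph{The dynamics.}
Start with all primary variables equal to $0$, and with each lock correctly reporting only its own variable. For the random scan, give each variable a Poisson clock of rate one per pass. For a systematic scan, use its deterministic update times. Attach independent randomness to each update. A lock gets the coins of its procedure. A primary variable gets a uniform number $Z$, and becomes $1$ when $Z$ is less than its conditional probability of being $1$.

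If no lock reports $x_i$, an update gives $x_i$ a fresh sample from its prior, which we call the \emph{proposal}. If some lock reports $x_i$ and all reports of $x_i$ are correct, then $x_i$ is unchanged unless $Z$ is within $O(\chi)$ of $0$ or $1$. A \emph{fault} is such an extreme value of $Z$, or a coin that calls for a wrong read. Without faults, once all reports of a variable are correct, they stay correct.

An \emph{episode} of $i$ is the closed interval from a probing update of $y_i$ to its next update. Outside its episodes, $y_i$ reports exactly $x_i$. An episode that contains an update of $x_i$ is an \emph{attempt}, and its proposal is that of the last such update. Rescale time so that each primary variable has attempts at rate $\Gamma$. One unit of time is then $2\Gamma/\kappa$ passes of the random scan, or $\Gamma/\kappa$ passes of a systematic scan. As $\kappa\to0$, episodes shrink to points, and the attempts converge to independent Poisson processes with independent proposals. On intervals of fixed length, this convergence is uniform in the position of the interval and in the scan.

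The \emph{ideal trajectory} of a switch starts at $0$ and takes the proposed value at the end of each attempt whose probe succeeds. It depends only on the randomness of that switch and its lock. An \emph{activation} is a maximal interval on which it equals $1$. In the limit, an inactive gadget is activated at rate $1/d$, and activations have mean length $O(1/M)$.

Write the bits of a gadget with the parent first, and let
\[
\mathcal S=\{100,\,000,\,010,\,001,\,011\}.
\]
Suppose that only this gadget is switched on, and that each attempt sets its bit to the proposal if the bit is enabled. This preserves $\mathcal S$, and it preserves the prior conditioned on $\mathcal S$. The three attempts ``parent $\leftarrow0$, first child $\leftarrow1$, second child $\leftarrow1$'' map all of $\mathcal S$ to one state. Hence a long random sequence of attempts maps all of $\mathcal S$ to $011$ with probability tending to $Q^2/(1+3Q+Q^2)$.

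\medskip\noindent\emph{A regularity event.}
Fix a node $v$ and a time $t>0$, and put $J=[t-3T,t]\cap[0,\infty)$. Let $\mathcal N$ consist of the bits of $v$, its children and its grandchildren, the switches under $v$ and under its children, and the locks of all these variables. Let $\mathcal R(v,t)$ be the event that the following hold.
\begin{enumerate}
\item[(a)] If $t>T$, at least two activations under $v$ begin in $[t-T+1,t-1]$.
\item[(b)] No gadget under $v$ has two activations that meet $J$.
\item[(c)] The activations of switches in $\mathcal N$ that meet $J$ are disjoint and do not contain $t$. Every unit interval in $J$ contains a successful attempt of each of these switches.
\item[(d)] For each activation under $v$ that begins in $J$, the attempts of its three bits during the activation map all of $\mathcal S$ to $011$.
\item[(e)] The episodes in $\mathcal N$ that meet $J$ are disjoint and shorter than $1$. For each primary variable in $\mathcal N$, every unit interval in $J$ contains two consecutive updates of it, between which every lock in $\mathcal N$ is updated.
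\item[(f)] No fault occurs in $\mathcal N$ during $J$.
\end{enumerate}
We use this event only when $v$ is internal or $t\le T$. Choose $T\ge4$ large for (a). Choose $d$ large for (b), which fails with probability $O(T^2/d)$. Choose $Q\ge9$ so that $T/Q$ is small. Choose $M$ large for (c). Choose $\Gamma\ge M$ large, so that (d) fails with probability $O(T/Q)$. These estimates hold in the Poisson limit. Now choose $\kappa$ small, so that they hold for the real process and (e) is likely. Finally choose $\chi$ small for (f). We obtain $\Pb(\mathcal R(v,t))\ge19/20$, uniformly in $v$, $t$ and the scan.

\medskip\noindent\emph{The recursion.}
Let $\mathcal T_v$ consist of the bits in the subtree of $v$, the switches under its nodes, and their locks. The evolution of $\mathcal T_v$ is determined by its own randomness and the trajectory of the other variables. Call $v$ \emph{undisturbed} on an interval if, throughout it, the lock of its parent does not report $x_v$, and the switch above $v$ is $0$ whenever $y_v$ probes. The root is always undisturbed.

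Let $\mathcal K(v,t)$ be the event that $x_v=0$ just before time $t$, for \emph{every} outside trajectory that leaves $v$ undisturbed on $[t-T,t)\cap[0,\infty)$. This event depends only on the randomness of $\mathcal T_v$. We claim that
\begin{equation}\label{eq:cool}
\Pb(\mathcal K(v,t))\ge9/10\qquad\text{whenever }0<t\le T+\mathrm{height}(v).
\end{equation}

Assume that $\mathcal R(v,t)$ holds and that $v$ is undisturbed. The switches in $\mathcal N$ and the bits of the children of $v$ can be reported only by locks in $\mathcal N$. By (c), (e) and (f), from time $\max\{0,t-2T\}$ onward their reports are correct, and each of these switches follows its ideal trajectory outside its own episodes. Likewise, the reports of $x_v$ are correct from time $t-T+1$, or from time $0$ if $t\le T$.

From that time on, $x_v$ can change only during activations under $v$. In such an activation, each attempt of one of the three bits sets it to its proposal exactly when that gadget enables it. By (d), an activation that starts in $\mathcal S$ ends with $x_v=0$. All states with $x_v=0$ belong to $\mathcal S$. So if $x_v=0$ at some moment between activations, then $x_v=0$ at time $t$. This proves \eqref{eq:cool} for $t\le T$, and in particular for leaves.

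For $t>T$ we use induction on the height. Consider the first two activations in (a), with starting times $s_1,s_2\le t-1$. By (b) they belong to different gadgets. By (b), (e) and (f), the two children $w,w'$ in the $i$th gadget are undisturbed on $[s_i-T,s_i)\cap[0,\infty)$. If $\mathcal K(w,s_i)$ and $\mathcal K(w',s_i)$ both hold, this activation starts in $000$ or $100$, and so $\mathcal K(v,t)$ holds.

The two gadgets and their starting times depend only on the switches under $v$ and their locks. They are independent of the randomness of the subtrees $\mathcal T_w$, and these subtrees have independent randomness. Therefore
\[
1-\Pb(\mathcal K(v,t))\le\tfrac1{20}+\big(\tfrac2{10}\big)^2<\tfrac1{10},
\]
which proves \eqref{eq:cool}.

The height of the tree is $\Theta(\log n)$. So for $\Omega(\log n)$ passes the root bit equals $1$ with probability at most $1/10$, whereas under $\pi$ this probability is at least $9/10$. This proves part 2 for systematic scans.

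For the random scan, the worst-case distance is nonincreasing in the number of updates. Suppose that $t_{\mathrm{SE}(1)}(1/2)$ were at most half the expected number of Poisson updates in this time. Then the root would equal $1$ with probability at least $2/5-o(1)$, a contradiction.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The first claim is immediate. If $i$ is neither in $S$ nor adjacent to it, the new values on $S$ have the same distribution from two states that differ at $i$. This gives the third claim. If $i$ has a neighbor $v\in S$, that neighbor is unique. By the third claim, $w=\widehat\Pi_{S\setminus\{v\}}u$ satisfies $\delta_iw\le\delta_iu$ and $\delta_vw\le\delta_vu$. Finally, $\widehat\Pi_Su=\widehat\Pi_{\{v\}}w$ differs from $w$ by at most $\delta_vw$ at every state.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:passes}]
The kernel $H=H_k^F$ sweeps through $F$ twice. Let $x,x'\in\Omega$ differ only at $j\in F$. Consider a run $x\to z\to y$ of positive probability, where $z$ is the state after the first sweep. Obtain $z'$ from $z$ by setting $j$ and its neighbors in $F$ to $0$.

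Every intermediate state of the run $x'\to z'\to y$ is in $\Omega$. Indeed, before $j$ is first updated, a factor containing $j$ sees $x'$ with some values changed to $0$. In all other cases, a factor sees the corresponding state of the original run with some values changed to $0$.

The two runs have the same update probabilities except within distance $2$ of $j$. There are at most $2(\Delta^2+1)$ such updates, and each has probability at least $\beta$. The map $z\mapsto z'$ is at most $q^{\Delta+1}$-to-one. Thus
\[
H(x,y)\le q^{\Delta+1}\beta^{-2(\Delta^2+1)}H(x',y).
\]
Multiply by $e^{u(y)}$, sum over $y$, and take logarithms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conseq}]
Iterating \eqref{eq:contract} gives the first part of (i). For the second, apply it to $\log(h+t)$ and let $t\downarrow0$. This gives $Bh(x)\le\exp(2^{-m})Bh(x')$ for states of the fiber that differ at one variable. Since the fiber is connected and $Bh$ is not identically zero on it, $Bh>0$ there.

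For (ii), Lemma~\ref{lem:round} shows that one copy of $W^F$, applied to a function $w$, increases $\delta_j$ by at most
\[
2(1+3+\dots+3^{D-1})|w|_F\le3^D|w|_F.
\]
So the copy that follows $s$ earlier copies adds at most $3^D2^{-s}|u|_F$. By the same lemma, the radius around $j$ within which $\delta_i$ vanishes for all $i\in F$ shrinks by at most one per round. Hence the first $L$ rounds add nothing to $\delta_j$. Summing over $s\ge\lfloor L/D\rfloor$ proves (ii).

The kernel $B$ preserves the $\pi$-mean on each fiber. By (i), $Be^u\to\Pi_Fe^u$ as $m\to\infty$. So (iii) follows from (ii) with $L=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\theta^*(r)$ be the best bound that is valid for all $j,\sigma,\sigma'$. Then $\theta^*(r)\le\eta$. Put $\ell=\lceil4\eta\rceil$. In a coupling with at most $\eta$ expected disagreements, one of the spheres of radius $1,\ldots,\ell$ around $j$ has at most $1/4$ expected disagreements. Use this coupling on and inside that sphere.

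Given these values, the two distributions outside the sphere do not depend on the values strictly inside it, so we may replace those by $0$. If the sphere has $N$ disagreements, the resulting pinnings are joined through zeros by at most $2N$ single-variable changes on the sphere. Glue the couplings for these changes. A variable at distance more than $r+\ell$ from $j$ is at distance more than $r$ from the sphere. Hence $\theta^*(r+\ell)\le2\,\E[N]\,\theta^*(r)\le\theta^*(r)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Given $y,y'$, let $Z_t$ take each coordinate independently from $y'$ with probability $t$, and otherwise from $y$. Then $|\frac d{dt}\E f(Z_t)|\le\E\sum_v\osc_vf(Z_t)\le\mathsf s(f)$. This proves $\osc f\le\mathsf s(f)$. It also settles the case $M>1$, so assume that $M\le1$.

Run continuous-time Gibbs sampling for $\nu$, with rate one per coordinate, starting from $\mu$. Write its distribution as $\mu_t=e^{u_t}\nu$, and let $y^{v,a}$ be $y$ with coordinate $v$ set to $a$. By reversibility,
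\[
\partial_tu_t(y)=\sum_v\sum_a\nu_v(a\mid y)\big(e^{u_t(y^{v,a})-u_t(y)}-1\big).
\]
Let $M_t=\max_v\delta_vu_t$. Take any pair $y,y'$ that differs at one coordinate $w$ and has $u_t(y')-u_t(y)=M_t$. For $v\ne w$, maximality gives
\[
u_t(y'^{\,v,a})-u_t(y')\le u_t(y^{v,a})-u_t(y).
\]
So coordinate $v$ contributes at most $\|\nu_v(\cdot\mid y')-\nu_v(\cdot\mid y)\|_1(e^{M_t}-1)$ to the derivative of $u_t(y')-u_t(y)$. Since $y$ minimizes $u_t$ along coordinate $w$, that coordinate contributes
\[
-(1-e^{-M_t})\sum_a\nu_w(a\mid y)\,e^{u_t(y^{w,a})-u_t(y)}\le-(1-e^{-M_t}).
\]
While $M_t\le1$, its right derivative is therefore at most $-(1-e^{-M_t})(1-e^{M_t}/6)\le-M_t/3$. Hence $M_t\le Me^{-t/3}$.

The conditional distribution of coordinate $v$ under $\mu_t$ is $\nu_v(\cdot\mid y)$ tilted by a function of oscillation at most $M_t$. Integrating the covariance bound along this tilt shows that the two conditional means of $f$ differ by at most $M_t\osc_vf(y)/4$. Summing over $v$ and averaging over $y\sim\mu_t$ gives $|\frac d{dt}\mu_t(f)|\le M_t\,\mathsf s(f)/4$. Since $\mu_t\to\nu$, integration yields $|\mu(f)-\nu(f)|\le\frac34M\,\mathsf s(f)$.
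\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
Fix $j\in S$ and two states that differ only at $j$. Let $\sigma,\sigma'$ be their restrictions to $V\setminus\Lambda$, and put $\phi=\widehat\Pi_Su$. We must bound $\log\pi^{\sigma'}(e^\phi)-\log\pi^\sigma(e^\phi)$.

For $v\in S$, let the \emph{cluster} $C_v$ be the set of neighbors of $v$ in $\Lambda$, and let $Y_v$ be the assignment to it. The function $\phi$ does not depend on $x_S$, and it depends on $x_\Lambda$ only through the $Y_v$. Changing one $Y_v$ changes only the distribution of the resampled $x_v$. As $x_v$ varies, $u$ varies by at most $b$, which can be seen by setting $x_\Lambda=0$. So $\phi$ changes by at most $b$.

Let $\nu,\nu'$ be the distributions of $y=(Y_v)_{v\ne j}$ under $\pi^\sigma,\pi^{\sigma'}$. No factor meets two clusters, or both $j$ and a cluster other than $C_j$. Because $0$ is safe, $\nu$ and $\nu'$ therefore have the same support, and it is a product set. Put $\rho=\nu'/\nu$ and $p_0=\beta^\Delta$.

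\medskip\noindent\emph{Step 1: the gain near $j$.}
Let $\psi(y)=\log\pi^{\sigma,y}(e^\phi)$ and $\psi'(y)=\log\pi^{\sigma',y}(e^\phi)$. Under both conditional distributions, $Y_j$ is all zero with probability at least $p_0$. With $y$ fixed, rescale $e^\phi$ to take values in $[1,e^b]$, and let $z$ be its value at $Y_j=0$. Then
\[
e^{\psi'-\psi}\le\frac{p_0z+(1-p_0)e^b}{p_0z+1-p_0}\le p_0+(1-p_0)e^b .
\]
So $\psi'-\psi\le b-p_0(1-e^{-b})\le b-\frac{p_0}2\min\{1,b\}$. With $\mu\propto e^\psi\nu$, this gives
\begin{equation}\label{eq:near}
\log\frac{\pi^{\sigma'}(e^\phi)}{\pi^\sigma(e^\phi)}
=\log\frac{\nu'(e^{\psi'})}{\nu(e^\psi)}
\le b-\frac{p_0}2\min\{1,b\}+\log\mu(\rho).
\end{equation}
Also $\delta_v\psi\le2b$. One $b$ accounts for the change in $\phi$, and the other for the change in the distribution of $Y_j$.

\medskip\noindent\emph{Step 2: distant clusters interact weakly.}
Consider two pinnings $\xi,\xi'$ of one of the following forms. Either they are $(\sigma,y)$ and $(\sigma,y')$, where $y,y'$ differ only at one $w\ne j$. Or they are $(\sigma,y)$ and $(\sigma',y)$, in which case we put $w=j$. For $v\in S\setminus\{j,w\}$, let $\xi^{v,a}$ be $\xi$ with $Y_v$ changed to a possible value $a$, and define
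\[
\epsilon_v=\max_a\left|\log\frac{\pi(\xi'^{\,v,a})}{\pi(\xi')}-\log\frac{\pi(\xi^{v,a})}{\pi(\xi)}\right| .
\]
Let $D_v$ consist of $C_v$ and its neighbors in $\Lambda$. Conditioning on the variables outside $D_v$ gives
\[
\frac{\pi(\xi^{v,a})}{\pi(\xi)}=\pi^\xi(g_{v,a}),\qquad
g_{v,a}(x)=\frac{\pi(Y_v=a\mid x_{V\setminus D_v})}{\pi(Y_v=y_v\mid x_{V\setminus D_v})},
\]
and the same identity holds for $\xi'$ with the same function.

Both probabilities in $g_{v,a}$ are at least $\beta^{2|D_v|}$. Indeed, the all-zero assignment to $D_v$ has probability at least $\beta^{|D_v|}$. From it, the variables of $C_v$ can be raised to any possible value of $Y_v$ one at a time, and each change multiplies the probability by at least $\beta$. So $1/C_1\le g_{v,a}\le C_1$, where $C_1=\beta^{-2(\Delta^2+1)}$.

The function $g_{v,a}$ depends only on the ball of radius $3$ around $v$. These balls are disjoint, and they are at distance more than $R-4$ from the variables on which $\xi$ and $\xi'$ differ. The two pinnings are joined by at most $2\Delta$ single-variable changes. Gluing the couplings from Lemma~\ref{lem:tail} gives
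\[
\sum_v\epsilon_v\le C_1\sum_v\max_a\big|\pi^{\xi'}(g_{v,a})-\pi^\xi(g_{v,a})\big|\le2\Delta C_1^2\,\theta(R-4)=:\epsilon .
\]
Choose $R\ge6$ so that $\epsilon\le p_0/32$.

\medskip\noindent\emph{Step 3: the loss from distant clusters.}
Apply Step 2 with $w\ne j$. Since $\nu_v(a\mid y)\propto\pi(\xi^{v,a})/\pi(\xi)$,
\[
\sum_{v\ne w}\|\nu_v(\cdot\mid y)-\nu_v(\cdot\mid y')\|_1\le\sum_v(e^{2\epsilon_v}-1)\le4\epsilon\le\tfrac16 .
\]
So $\nu$ satisfies the hypothesis of Lemma~\ref{lem:tilt}. Step 2 with $w=j$ gives $\mathsf s(\log\rho)\le2\epsilon$. Hence $\osc\log\rho\le2\epsilon$. Since $\nu(\rho)=1$, it follows that $\rho\le2$ and $\mathsf s(\rho)\le4\epsilon$. Lemma~\ref{lem:tilt} now yields
\[
\log\mu(\rho)\le\mu(\rho)-\nu(\rho)\le4\epsilon\min\{1,2b\}\le\frac{p_0}4\min\{1,b\}.
\]
Substituting this into \eqref{eq:near} proves the lemma with $c=p_0/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
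Put $\phi=\widehat\Pi_Su$. By Lemma~\ref{lem:round}, $|\phi|_F\le3N$. The first inequality then follows from Lemma~\ref{lem:conseq}(i).

For the second, fix $j\in S$. Let $\Lambda$ be the set of variables of $F$ within distance $L$ of $j$, so that $|\Lambda|\le n_L:=\Delta^{L+1}$. Put $\phi'=\widehat\Pi_\Lambda\phi$.

\medskip\noindent\emph{Step 1: inserting an exact resampling.}
Fix a state $x$. On its $F$-fiber, let $g$ be the density of $B(x,\cdot)$ with respect to the conditional distribution of $\pi$. By self-adjointness, $g$ is $B$ applied to the density of a point mass. So $|\log g|_F\le2^{-m}$, by Lemma~\ref{lem:conseq}(i). We have
\[
Be^\phi(x)=\Pi_F\big[\Pi_\Lambda(ge^\phi)\big](x),\qquad
Be^{\phi'}(x)=\Pi_F\big[(\Pi_\Lambda g)(\Pi_\Lambda e^\phi)\big](x).
\]
On each $\Lambda$-fiber, $\osc\log g\le2n_L2^{-m}$ and $\osc\phi\le6n_LN$. The mixed derivative of $(s,t)\mapsto\log\Pi_\Lambda(g^se^{t\phi})$ is a covariance of these two functions. Integrating it over $[0,1]^2$ shows that the logarithms of the two bracketed expressions differ by at most $3n_L^22^{-m}N$. The same bound therefore holds for $\|\widehat B\phi-\widehat B\phi'\|_\infty$, and
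\[
\delta_j\widehat B\phi\le\delta_j\widehat B\phi'+6n_L^22^{-m}N .
\]

\noindent\emph{Step 2: errors outside the ball.}
We have $|\phi'|_\Lambda=0$. Lemma~\ref{lem:conseq}(iii), applied to the set $\Lambda$, gives $|\phi'|_F\le3(1+A_D)N$. By Lemma~\ref{lem:conseq}(ii),
\[
\delta_j\widehat B\phi'\le\delta_j\phi'+3A_D(1+A_D)2^{-\lfloor L/D\rfloor}N .
\]

\noindent\emph{Step 3: the exact round.}
Let $u^0(x)$ be the value of $u$ at the state obtained from $x$ by setting $\Lambda$ to $0$. Then $|u^0|_\Lambda=0$, $|u^0|_S\le N$ and $\|u-u^0\|_\infty\le n_L2^{-m/2}N$. Applying Lemma~\ref{lem:ideal} to $u^0$ gives
\[
\delta_j\phi'\le N-c\min\{1,N\}+2n_L2^{-m/2}N .
\]

Together, the three steps give
\[
\delta_j\widehat B\widehat\Pi_Su\le N-c\min\{1,N\}
+\Big(3A_D(1+A_D)2^{-\lfloor L/D\rfloor}+6n_L^22^{-m}+2n_L2^{-m/2}\Big)N .
\]
First choose $L$ so that the first term in parentheses is at most $\zeta/2$. Then choose $m\ge6$ so that the other two sum to at most $\zeta/2$. This proves the lemma.
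\end{proof}

\end{document}
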